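\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\co}{co}

\begin{document}
\title{A Direct Approach to Ordering Classifiers in Noisy Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hossain, Mladenovic, Chen and Gidel study a platform that discourages misinformation by signaling the output of an imperfect classifier. Their main theorem states that a symmetric confusion matrix $Q_2$ serves the platform at least as well as another, $Q_1$, in every instance exactly when the convex hull of its rows contains the rows of $Q_1$. We give a short proof from the definitions. For invertible $Q_2$, which the original proof tacitly assumes, both conditions say that $Q_1Q_2^{-1}$ has no negative entry, and when it has one, a column of $Q_2^{-1}$ supplies an instance in which $Q_1$ does better. No revelation principle, linear program or separation theorem is needed. For singular $Q_2$, we prove that the hull condition remains necessary and show by a $4\times4$ example that it is not sufficient. The printed statement therefore needs a rank hypothesis in one direction.
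\end{abstract}

\section{Introduction}
A social media platform can often predict whether a draft post is false and whether it will be popular. Hossain et al.~\cite{HMCG} propose using these predictions to dissuade users from sharing misinformation, in the framework of Bayesian persuasion~\cite{KG}. The predictions contain errors, so a platform with two classifiers must decide which one to deploy. The main result of~\cite{HMCG}, their Theorem~1, gives a geometric test. For symmetric confusion matrices $Q_1$ and $Q_2$, it asserts that
\begin{equation}\label{eq:claim}
u^*_\I(Q_2)\ge u^*_\I(Q_1)\ \text{ for every instance }\I
\quad\Longleftrightarrow\quad
\co(Q_1)\subseteq\co(Q_2).
\end{equation}
Here $u^*_\I(Q)$ is the optimal platform utility and $\co(Q)$ is the convex hull of the rows of $Q$.

The original proof reduces signals to action recommendations and writes the platform's problem as a linear program. It then describes the achievable schemes as a parallelepiped, relates the parallelepiped to the convex hull, and applies the separating hyperplane theorem. The hyperplane becomes an instance in which the user is always indifferent and ties favor the platform. The proof of sufficiency also inverts $Q_2$, although the statement allows $Q_2$ to be singular.

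We let that inverse do all the work. Put $L=Q_1Q_2^{-1}$. If $L$ is nonnegative, it is a randomized relabeling that turns the second classifier into the first. If column $j$ of $L$ has a negative entry, pay both parties according to column $j$ of $-Q_2^{-1}$ for withholding the post. The second classifier then never finds a profitable occasion to withhold, while the first one does.

\paragraph{\textbf{Our contributions:}}
Section~\ref{sec:model} recalls the model and Section~\ref{sec:prelim} records two immediate consequences of it. Section~\ref{sec:main} gives the short proof of~\eqref{eq:claim} for invertible $Q_2$, through a criterion that also applies without symmetry. Section~\ref{sec:singular} treats singular $Q_2$. The implication $\Rightarrow$ is proved with no added hypothesis. The implication $\Leftarrow$ is false as printed, so no proof can cover it in that generality; we give a counterexample within the original model and prove two substitutes. Section~\ref{sec:discussion} concludes. The proofs are in the appendices and invoke no result from the literature.

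\section{Related Works}
Ranking information sources by their value goes back to Blackwell~\cite{Blackwell}, who showed that one experiment is better than another in all decision problems exactly when the second is a garbling of the first. For problems with two actions he obtained a weaker order, which Bertschinger and Rauh~\cite{BR} study as inclusion of zonotopes. Wu~\cite{Wu} showed that Blackwell's order reduces to inclusion of convex hulls of posteriors when the better experiment has affinely independent posteriors. Xia~\cite[Proposition~3]{Xia} shows that the cone, zonotope and Blackwell orders agree under a full rank condition. The invertible case of~\eqref{eq:claim} can thus also be assembled from these results and Blackwell's theorem for two actions. That route still rests on convex duality, which our proof of the invertible case avoids.

Several ideas used below are borrowed. Simulating one classifier by another is the easy half of Blackwell's theorem, and Hossain et al.~\cite{HMCG} prove sufficiency in the same way, including the computation of column sums. Dividing by an invertible channel is familiar in the study of open quantum systems. There, Chru\'sci\'nski, Kossakowski and Rivas~\cite{CKR} characterize the divisibility of a bijective evolution by binary discrimination problems, using the fact that a trace-preserving map is positive exactly when it contracts the trace norm. Our necessity argument is a classical counterpart of theirs, with the distinguishing payoff written out.

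For general matrices, inclusion of row hulls is the weak matrix majorization of Mart\'inez Per\'ia, Massey and Silvestre~\cite{MMS}, who show that it is strictly weaker than directional and multivariate majorization. Our counterexample shows that such a gap persists among symmetric, better-than-chance confusion matrices. Kim and Obara~\cite{KO} show that inclusion of posterior hulls corresponds to securing a fixed fraction of the value of information. Proposition~\ref{prop:survive}(b) carries their argument over to persuasion.

\section{Model}\label{sec:model}
We work in the setting of~\cite{HMCG}. Matrix inequalities are entrywise, $\one$ is the all-ones column vector, $e_j$ is the $j$th unit vector, and $x^+=\max(x,0)$. A matrix is \emph{stochastic} if it is nonnegative and each of its columns sums to one.

\paragraph{\textbf{States and Predictions:}}
A post has a hidden state $\theta\in\{1,\dots,n\}$ drawn from a prior $\mu$. The platform sees prediction $i$ with probability $Q_{i\theta}$, where the \emph{confusion matrix} $Q$ is a stochastic $n\times n$ matrix. If $Q$ is symmetric, its rows also sum to one. In~\cite{HMCG}, $Q$ is the Kronecker product of a misinformation classifier and a popularity classifier, each at least as accurate as chance on every class. Our positive results do not need this structure, and our counterexample has it.

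\paragraph{\textbf{Actions and Utilities:}}
The user either shares the post ($a=1$) or withholds it ($a=0$). The platform receives $u(a,\theta)$ and the user receives $w(a,\theta)$. An \emph{instance} is a triple $\I=(u,w,\mu)$. Hossain et al.\ take sharing to be the user's best action at the prior. Every instance we construct has this property, so our results hold whether or not it is imposed.

\paragraph{\textbf{Signaling Scheme:}}
A \emph{scheme} is a stochastic matrix $\Pi$ with $n$ columns and finitely many rows. The platform commits to sending signal $s$ with probability $\Pi_{si}$ after prediction $i$. The user sees $s$ and takes a best action for her posterior, breaking ties in favor of the platform.\footnote{Any fixed tie-breaking rule that depends only on the posterior works equally well.} We write $u^*_\I(Q)$ for the supremum over schemes of the platform's expected utility.

\begin{definition}
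We say that $Q_2$ \emph{dominates} $Q_1$, written $Q_2\succeq Q_1$, if $u^*_\I(Q_2)\ge u^*_\I(Q_1)$ for every instance $\I$.
\end{definition}

\section{Preliminaries}\label{sec:prelim}
We need one observation for establishing dominance and one for refuting it. Proofs for this section are in Appendix~\ref{app:A}.

\subsection{Simulating a Classifier}
Following~\cite{HMCG}, we call $\Pi Q$ the \emph{effective scheme}. Its $(s,\theta)$ entry is the probability of signal $s$ in state $\theta$.

\begin{lemma}\label{lem:simulate}
If $Q_1=LQ_2$ for a stochastic matrix $L$, then every effective scheme of $Q_1$ is an effective scheme of $Q_2$, and $Q_2\succeq Q_1$.
\end{lemma}

\subsection{Instances with Common Interests}
\begin{definition}
For $b\in\reals^n$, the instance $\I_b$ has a uniform prior and pays both parties $0$ for sharing and $b_\theta$ for withholding.
\end{definition}

\begin{lemma}\label{lem:value}
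For every confusion matrix $Q$, we have $u^*_{\I_b}(Q)=\frac1n\sum_i (Qb)_i^+$, and two signals attain this value.
\end{lemma}

Sharing is strictly optimal at the prior of $\I_b$ when $\one^\top b<0$. Since $\one^\top b=\one^\top Qb$, this can be read off from $Qb$ for any confusion matrix $Q$.

\subsection{Example}
Let there be two states, and let $Q_1$ and $Q_2$ be the symmetric classifiers with accuracies $0.9$ and $0.8$. The first column of $-Q_2^{-1}$ is $b=(-\frac43,\frac13)^\top$. Then $Q_2b=(-1,0)^\top$ and $Q_1b=(-\frac76,\frac16)^\top$. In the instance $\I_b$, the less accurate classifier earns $0$ and the more accurate one earns $\frac1{12}$.

\section{Ordering Invertible Classifiers}\label{sec:main}
The choice of $b$ in the example works in every dimension. Taking $b=-Q_2^{-1}e_j$ gives $Q_2b=-e_j$, so $Q_2$ earns nothing in $\I_b$. Meanwhile $Q_1b$ is minus the $j$th column of $Q_1Q_2^{-1}$, so $Q_1$ profits from any negative entry of that column. Proofs for this section are in Appendix~\ref{app:B}.

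\begin{theorem}\label{thm:main}
Let $Q_1$ and $Q_2$ be confusion matrices with $Q_2$ invertible. Then
\[
Q_2\succeq Q_1\quad\Longleftrightarrow\quad Q_1Q_2^{-1}\ge0 .
\]
If $Q_1$ and $Q_2$ are symmetric, both conditions are equivalent to $\co(Q_1)\subseteq\co(Q_2)$.
\end{theorem}

\begin{cor}\label{cor:schemes}
Let $Q_1$ and $Q_2$ be symmetric confusion matrices with $Q_2$ invertible. Every effective scheme of $Q_1$ is an effective scheme of $Q_2$ if and only if $\co(Q_1)\subseteq\co(Q_2)$. The same holds if only schemes with two signals are allowed.
\end{cor}

These are Theorem~1 and Corollary~2 of~\cite{HMCG}, with the hypothesis used in their proof made explicit. No rank condition is placed on $Q_1$. The argument also shows that $n$ fixed instances, which depend on $Q_2$ alone, decide whether $Q_2$ dominates any given classifier.

\section{Ordering Singular Classifiers}\label{sec:singular}
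Without an inverse, the two halves of~\eqref{eq:claim} behave differently. Proofs for this section are in Appendix~\ref{app:C}. Necessity again follows from Lemma~\ref{lem:value}. We replace the column of the inverse by the vector from $\co(Q_2)$ to a row of $Q_1$ outside it, as in the usual nearest-point proof of separation.

\begin{theorem}\label{thm:necessity}
Let $Q_1$ and $Q_2$ be symmetric confusion matrices of any rank. If $Q_2\succeq Q_1$, then $\co(Q_1)\subseteq\co(Q_2)$.
\end{theorem}

Sufficiency fails. Under a uniform prior, the rows of a symmetric confusion matrix are the posteriors that its predictions induce. Their hull records which beliefs the platform can induce, but not how often it can induce them.

\begin{prop}\label{prop:counter}
The symmetric, better-than-chance confusion matrices
\[
Q_1=\frac16\begin{pmatrix}2&1&2&1\\1&2&1&2\\2&1&2&1\\1&2&1&2\end{pmatrix},
\qquad
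Q_2=\frac18\begin{pmatrix}4&0&2&2\\0&4&2&2\\2&2&3&1\\2&2&1&3\end{pmatrix}
\]
satisfy $\co(Q_1)\subseteq\co(Q_2)$, but $Q_2$ does not dominate $Q_1$. The same is true of $R\otimes Q_1$ and $R\otimes Q_2$ for every symmetric confusion matrix $R$.
\end{prop}

Taking $R$ as the misinformation classifier and $Q_1,Q_2$ as popularity classifiers places this example inside the model of~\cite{HMCG}. Sufficiency can be restored by a milder rank hypothesis, or at every rank by weakening the conclusion. Let $u^0_\I$ be the platform's utility when the user acts on her prior.

\begin{prop}\label{prop:survive}
Let $Q_1$ and $Q_2$ be symmetric confusion matrices.
\begin{enumerate}
\item[(a)] If the distinct rows of $Q_2$ are linearly independent, then~\eqref{eq:claim} holds.
\item[(b)] At any rank, $\co(Q_1)\subseteq\co(Q_2)$ if and only if $u^*_\I(Q_2)-u^0_\I\ge\frac1n\bigl(u^*_\I(Q_1)-u^0_\I\bigr)$ for every instance $\I$.
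\end{enumerate}
\end{prop}

Part~(a) covers classifiers with a single error rate spread evenly over the wrong classes, as in the experiments of~\cite{HMCG}, even at chance level. Such a classifier is either invertible or has only one distinct row, and the hypothesis of~(a) is preserved by Kronecker products.

\section{Discussion}\label{sec:discussion}
For an invertible classifier, the comparison in~\cite{HMCG} comes down to the signs in one matrix. The conflict of interest between platform and user plays no part in the proof. A simulated classifier leaves the user's beliefs unchanged, and every failure of dominance already appears when the two parties have the same utility. This is why the incentive constraints never have to be written down.

We have addressed only the monotonicity theorem of~\cite{HMCG} and its corollary, and make no claim about the continuity and performative results of that paper. We also have not determined exactly which singular symmetric matrices $Q_2$ satisfy~\eqref{eq:claim} for every symmetric $Q_1$. Propositions~\ref{prop:counter} and~\ref{prop:survive}(a) show that some do and some do not.

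\appendix

\section{Appendix A}\label{app:A}

\subsection*{Proof of Lemma~\ref{lem:simulate}}
\begin{proof}
If $\Pi$ is a scheme, so is $\Pi L$, and $(\Pi L)Q_2=\Pi Q_1$. In any instance, equal effective schemes give the same joint law of signal and state, hence the same posteriors, actions and platform utility.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:value}}
\begin{proof}
If the user ends up withholding with probability $x_i\in[0,1]$ after prediction $i$, each party earns
\[
\frac1n\sum_{i,\theta}x_iQ_{i\theta}b_\theta=\frac1n\sum_i x_i(Qb)_i\le\frac1n\sum_i(Qb)_i^+ .
\]
Let the platform announce whether $(Qb)_i>0$. The user can attain the bound by withholding exactly in that case. Her best response therefore attains it, and the platform earns what she does.
\end{proof}

\section{Appendix B}\label{app:B}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Put $L=Q_1Q_2^{-1}$. From $\one^\top Q_1=\one^\top Q_2$ we get $\one^\top L=\one^\top$. So if $L\ge0$, then $L$ is stochastic, and Lemma~\ref{lem:simulate} gives $Q_2\succeq Q_1$.

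If instead some $L_{ij}<0$, take $b=-Q_2^{-1}e_j$. Then $Q_2b=-e_j$ and $(Q_1b)_i=-L_{ij}>0$, so Lemma~\ref{lem:value} gives $u^*_{\I_b}(Q_2)=0<u^*_{\I_b}(Q_1)$.

For symmetric matrices, $Q_1\one=Q_2\one=\one$, so $L\one=\one$. Row $i$ of $L$ is the unique list of coefficients expressing row $i$ of $Q_1$ in terms of the rows of $Q_2$. These coefficients sum to one, so that row of $Q_1$ lies in $\co(Q_2)$ exactly when they are nonnegative.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:schemes}}
\begin{proof}
If the hulls are nested, then $L$ above is stochastic and Lemma~\ref{lem:simulate} applies. Otherwise, in the instance $\I_b$ above, a two-signal effective scheme of $Q_1$ earns a positive amount and no effective scheme of $Q_2$ does.
\end{proof}

\section{Appendix C}\label{app:C}

\subsection*{Proof of Theorem~\ref{thm:necessity}}
\begin{proof}
Suppose a row $r$ of $Q_1$ lies outside $\co(Q_2)$. Let $p$ be the point of this compact convex set nearest to $r$, and put $d=r-p\ne0$. Every row $q$ of $Q_2$ satisfies $\langle q-p,d\rangle\le0$, since otherwise a small step from $p$ toward $q$ would get closer to $r$. Hence
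\[
\langle q,d\rangle\le\langle p,d\rangle<\langle p,d\rangle+\|d\|^2=\langle r,d\rangle .
\]
Choose $c$ strictly between $\langle p,d\rangle$ and $\langle r,d\rangle$, and set $b_\theta=d_\theta-c$. Rows sum to one, so every entry of $Q_2b$ is negative, while the entry $\langle r,b\rangle$ of $Q_1b$ is positive. By Lemma~\ref{lem:value}, $u^*_{\I_b}(Q_2)=0<u^*_{\I_b}(Q_1)$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:counter}}
\begin{proof}
Both matrices are symmetric and stochastic, and their diagonal entries exceed $\frac14$. Let $q_1,\dots,q_4$ be the rows of $Q_2$. Each row of $Q_1$ equals $\frac13q_1+\frac23q_3$ or $\frac13q_2+\frac23q_4$, so the hulls are nested. For $b=(0,0,3,-4)^\top$,
\[
Q_1b=\tfrac16(2,-5,2,-5)^\top,\qquad Q_2b=\tfrac18(-2,-2,5,-9)^\top .
\]
Lemma~\ref{lem:value} gives $u^*_{\I_b}(Q_1)=\frac16>\frac5{32}=u^*_{\I_b}(Q_2)$.

Taking the Kronecker product of each row of $R$ with the two convex combinations shows that $\co(R\otimes Q_1)\subseteq\co(R\otimes Q_2)$. Since $R\one=\one$, we have $(R\otimes Q_k)(\one\otimes b)=\one\otimes Q_kb$ for $k=1,2$. The instance $\I_{\one\otimes b}$ therefore has the same two values.
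\end{proof}

\subsection*{Proof of Proposition~\ref{prop:survive}}
\begin{proof}
If the hulls are not nested, the instance in the proof of Theorem~\ref{thm:necessity} has $u^0_{\I_b}=u^*_{\I_b}(Q_2)=0<u^*_{\I_b}(Q_1)$, so the utility inequalities in both~(a) and~(b) fail. Now suppose the hulls are nested. Then $Q_1=LQ_2$ for a matrix $L$ with entries in $[0,1]$.

(a) Group the indices of equal rows of $Q_2$ into classes, and replace each column of $L$ by the average of the columns in its class. This preserves $L\ge0$ and the product $LQ_2$. The row vector $z=\one^\top L-\one^\top$ is now constant on each class, and $zQ_2=\one^\top Q_1-\one^\top Q_2=0$. Independence of the distinct rows forces $z=0$. So $L$ is stochastic, and Lemma~\ref{lem:simulate} applies.

(b) Let $\Pi$ be a scheme that earns $U$ under $Q_1$. The matrix $\frac1n\Pi L$ is nonnegative with column sums at most one. Complete it to a scheme by adding one signal. Under $Q_2$, the old signals have effective probabilities $\frac1n\Pi Q_1$, so they induce the same posteriors as before, each with $\frac1n$ times its former probability. The new signal has probability $1-\frac1n$ in every state and leaves the user at her prior. This scheme earns $\frac1nU+(1-\frac1n)u^0_\I$. Taking the supremum over $\Pi$ proves the inequality.
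\end{proof}

\end{document}
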